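# ERROR BOUNDS AND A LAVRENTIEV GAP FOR CONTROL CONSTRAINED SINGULARLY PERTURBED LINEAR-QUADRATIC PROBLEMS WITH TURNING POINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study box constrained, singularly perturbed, linear-quadratic problems whose weakly controlled fast subsystem is initially stable and then passes through finitely many simple turning points, where a real eigenvalue changes sign. Under a Slater condition and two nondegeneracy conditions, we identify the limit of the optimal value $V(\epsilon)$. It is the value of a reduced problem in which the fast state is square integrable and, in addition, bounded near each destabilising turning point. The additional requirement matters only when an index $\mu$ of the turning point, assumed different from $1$, lies in $(1/2,1)$. In this range the limit can lie strictly above the value at $\epsilon=0$ of the dual problem of Howe and Parpas, although there is no duality gap for $\epsilon>0$. It can also lie strictly below the least cost of a bounded reduced trajectory. For $0<\mu<1$, a destabilising point contributes an error $O(\epsilon^{(1-\mu)/2})$. A stabilising point contributes $O(\epsilon^{|\mu-1/2|})$, or $O(1/|\log\epsilon|)$ if $\mu=1/2$. Examples show that each of these orders is attained.

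## 1. Introduction.

A singularly perturbed optimal control (SPOC) problem is usually approximated by setting its small parameter $\epsilon$ to zero. The classical justifications of this step require the fast subsystem to be uniformly stable or stabilisable (see [6], [12], [15]). For linear-quadratic problems with box constraints, Howe and Parpas [9] constructed a dual problem and proved strong duality for $\epsilon>0$. They then used the reduced solution to enclose the optimal value $V(\epsilon)$ between a primal and a dual bound at distance $O(\epsilon)$. Bounds of higher order for unconstrained controls appear in [10].

In [9] the fast matrix $A_{22}(t)$ is negative definite, and the control enters the fast equation with a factor $\epsilon$, so that it cannot shift the fast spectrum. The dual problem, however, never inverts $A_{22}$. It makes sense for any fast matrix, even at $\epsilon=0$. This suggests a question. *If an eigenvalue of $A_{22}(t)$ passes through zero, do the primal and dual problems at $\epsilon=0$ still have the same value, and if not, which of them gives the limit of $V(\epsilon)$?*

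We answer this question for nondegenerate crossings, under a Slater condition. The dual problem at $\epsilon=0$ gives the least cost over square integrable reduced trajectories. This can be strictly smaller than the least cost over bounded ones, so the reduced problem can have a Lavrentiev gap even though it is convex and has smooth data. The singular perturbation chooses between the two classes at each crossing separately. It enforces boundedness where the eigenvalue becomes positive, and only square integrability where the eigenvalue becomes negative. We also bound the error, and show that the bound is sharp whenever it is worse than $\sqrt\epsilon$ by a power of $\epsilon$.

Control problems with a nonhyperbolic fast subsystem have been studied from other points of view. Sobolev [16] treats critical cases by integral manifolds, Jardón-Kojakhmetov and Kuehn [11] stabilise canard cycles, and Borsotti, Kuehn and Sensi [4] optimise entry-exit behaviour in planar systems. Closest to our setting, Kurina and Hoai [13] construct asymptotic solutions of the optimality conditions for weakly controlled problems in which two solutions of the degenerate equation intersect. Formal reduction is also known to fail, for a different reason, when the terminal cost depends on the fast state at order one [7].

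The scalar equation that governs a crossing is classical, as is its dependence on the direction of the crossing (see [1], [2], [3]). To our knowledge, the resulting gap, the limit problem and the error bounds for the optimal value are new.

**1.1. Formulation of the primal problem.** Let $z=(x,y)\in\mathbb R^m\times\mathbb R^n$. As in [9], the state equations are

$$\dot x=A_{11}x+A_{12}y+b_1u,\qquad x(0)=x_0,\tag{1}$$

$$\epsilon\dot y=A_{21}x+A_{22}y+\epsilon b_2u,\qquad y(0)=y_0.\tag{2}$$

The problem $\mathbf P$ is to minimise

$$J_\epsilon(z,u)=\frac12\int_0^1(z^TQz+u^TRu)\,dt+\frac12x(1)^T\pi_{11}x(1)+\frac\epsilon2y(1)^T\pi_{22}y(1)$$

over $U=\{u\in L^2([0,1];\mathbb R^k):\alpha_j(t)\le u_j(t)\le\beta_j(t)\}$. Its value is $V(\epsilon)$. The data are smooth in $t$ and independent of $\epsilon$, and $\alpha_j<\beta_j$. The matrices $Q,R,\pi_{11},\pi_{22}$ are symmetric positive definite, and $R$ is diagonal.

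A *trajectory* is a solution of (1), (2) with $u\in L^\infty$. A *reduced trajectory* is a triple $(x,y,u)\in W^{1,2}\times L^2\times L^\infty$ satisfying (1) and $A_{21}x+A_{22}y=0$. Neither term includes the requirement $u\in U$. We replace the definiteness of $A_{22}$ by the following assumptions.

(a) All eigenvalues of $A_{22}(0)$ have negative real part. The matrix $A_{22}(t)$ has no eigenvalue on the imaginary axis, except on a finite nonempty set of *turning points* $t_i\in(0,1)$. At $t_i$ the only such eigenvalue is $0$, it is algebraically simple, and its continuation $\lambda_i(t)$ satisfies $\dot\lambda_i(t_i)\ne0$.

(b) Let $v_i,w_i$ be right and left eigenvectors for $\lambda_i$, with $w_i^Tv_i=1$. At $t=t_i$,

$$w_i^TA_{21}b_1\ne0,\qquad \mu_i:=-\frac{w_i^TA_{21}A_{12}v_i}{\dot\lambda_i}\ne1.$$

(c) There is a reduced trajectory with bounded $y$ whose control satisfies $\alpha_j+\kappa\le u_j\le\beta_j-\kappa$ for some $\kappa>0$.

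We call $t_i$ *destabilising* if $\dot\lambda_i(t_i)>0$ and *stabilising* otherwise. The *index* $\mu_i$ is the residue at $t_i$ of the trace of the reduced matrix $A_{11}-A_{12}A_{22}^{-1}A_{21}$.

Remark 1. *For symmetric $A_{22}(t)$ with $A_{22}(0)$ negative definite, a generic turning point satisfies (a) and (b). Lemma 4 below shows that (c) holds whenever the box contains a sufficiently large ball about the origin.*

## 2. Statement of main results.

We first formulate the candidates for the limit of $V(\epsilon)$ and then state the theorems that compare them.

**2.1. Formulation of the dual and reduced problems.** Let $A=(A_{ij})$, $b^T=[b_1^T,b_2^T]$, $z_0=(x_0,y_0)$ and $I^\epsilon=\operatorname{diag}(I_m,\epsilon I_n)$. Let $\theta(\eta)$ be the maximum of $\eta^Tu-\frac12u^TRu$ over the box at time $t$. The dual problem $\mathbf D$ of [9] is to maximise

$$\begin{aligned}J^{\mathbf D}_\epsilon(\gamma)={}&-\int_0^1\Big(\frac12\rho^TQ^{-1}\rho+\theta(b^TI^\epsilon\gamma)\Big)dt-\gamma(0)^TI^\epsilon z_0\\&-\frac12\gamma_1(1)^T\pi_{11}^{-1}\gamma_1(1)-\frac\epsilon2\gamma_2(1)^T\pi_{22}^{-1}\gamma_2(1)\end{aligned}\tag{3}$$

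over $\gamma=(\gamma_1,\gamma_2)\in W^{1,2}$, where $\rho=I^\epsilon\dot\gamma+A^T\gamma$. For $\epsilon>0$ its value is $V(\epsilon)$ by [9, Theorem 1], whose proof does not use the stability of $A_{22}$. We write $\bar V^{\mathbf D}=\sup_\gamma J_0^{\mathbf D}(\gamma)$.

Call a reduced trajectory *admissible* if $y$ is bounded near every destabilising turning point. Minimising $J_0$, with $u\in U$, over all reduced trajectories, over the admissible ones, and over the bounded ones gives, respectively, the values

$$\bar V_2\le\bar V_*\le\bar V_\infty.$$

**2.2. Main results.** Assumptions (a)–(c) are in force throughout, and all our examples satisfy them.

THEOREM 1. *(i) Each of the three reduced problems has a unique minimiser, and $\bar V^{\mathbf D}=\bar V_2$.*

*(ii) If no destabilising point has index in $(1/2,1)$, then $\bar V_*=\bar V_2$. If no stabilising point has index in $(1/2,1)$, then $\bar V_*=\bar V_\infty$.*

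*(iii) For every $\mu\in(1/2,1)$, a destabilising point of index $\mu$ can give $\bar V_2<\bar V_*$, and a stabilising point of index $\mu$ can give $\bar V_*<\bar V_\infty$. Both can occur in the same problem.*

To each turning point we assign the order

$$\tau_i(\epsilon)=\begin{cases}\epsilon^{(1-\mu_i)/2}&\text{if }t_i\text{ is destabilising and }0<\mu_i<1,\\ \epsilon^{|\mu_i-1/2|}&\text{if }t_i\text{ is stabilising, }0<\mu_i<1\text{ and }\mu_i\neq1/2,\\ 1/|\log\epsilon|&\text{if }t_i\text{ is stabilising and }\mu_i=1/2,\\ \sqrt\epsilon\,\log^2\epsilon&\text{if }\mu_i=0,\\ \sqrt\epsilon&\text{if }\mu_i<0\text{ or }\mu_i>1,\end{cases}$$

and we put $\tau=\max_i\tau_i$.

THEOREM 2. *There is a constant $C$ such that, for all sufficiently small $\epsilon>0$,*

$$|V(\epsilon)-\bar V_*|\le C\tau(\epsilon).$$

THEOREM 3. *Let $0<\mu<1$. There are a constant $\kappa>0$ and two problems with the following properties for all small $\epsilon$.*

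*(i) The first has a single turning point, destabilising and of index $\mu$, and $V(\epsilon)\ge\bar V_*+\kappa\tau(\epsilon)$.*

*(ii) The second has a destabilising point of index $-\mu$ followed by a stabilising point of index $\mu$, and $V(\epsilon)\le\bar V_*-\kappa\tau(\epsilon)$.*

Remark 2. *When $\bar V_2<\bar V_*$, maximisation of (3) does not commute with the limit $\epsilon\to0$. In particular, no family of dual states that converges in $W^{1,2}$ gives an asymptotically exact lower bound for $V(\epsilon)$.*

Section 3 analyses the state equations near the turning points. Section 4 proves Theorem 1(i), (ii) and Theorem 2. The examples in Section 5 prove the remaining statements.

## 3. The state equations near the turning points.

We write $\delta=\sqrt\epsilon$ and assume that $\epsilon$ is small. The letters $C$ and $\kappa$ denote positive constants independent of $\epsilon$.

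**3.1. Local coordinates.** A smooth increasing change of time multiplies $A,b,Q,R$ by a positive function. It preserves the values, the assumptions and the indices. By the Morse lemma applied to $\int_{t_i}^t\lambda_i$, we may therefore assume that $\lambda_i(t)=\sigma_i(t-t_i)$ near $t_i$. Here $\sigma_i=1$ at destabilising points and $\sigma_i=-1$ at stabilising points. When working near one turning point, we drop the subscript $i$ and measure time from $t_i$.

Rescale $v$ and $w$ so that $w^Tv=1$ and $\dot w^Tv=0$, and set

$$a=-\sigma A_{21}^Tw,\qquad\Pi=I_n-vw^T,\qquad B=A_{22}-vw^T.$$

Then $a^TA_{12}v=\mu+O(t)$ and $\Pi B=B\Pi=A_{22}\Pi$. Choose $\ell>0$ so that the intervals $|t-t_i|\le3\ell$ are disjoint and lie in $(0,1)$. We also require that, on them, the above formulas hold, $a^Tb_1\ne0$, and $B$ has no eigenvalue on the imaginary axis.

Put $T_i=[t_i-\ell,t_i+\ell]$, and let $T_0$ be the set of times at distance at least $\ell/8$ from all turning points. Choose smooth cutoffs $\chi_i$ equal to $1$ for $|t-t_i|\le\ell/4$ and to $0$ for $|t-t_i|\ge\ell/2$. Let $\chi_0=1-\sum\chi_i$, where sums run over the turning points. The matrix

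$$K=-\Big(\chi_0A_{22}^{-1}+\sum\chi_iB_i^{-1}\Pi_i\Big)A_{21}$$

is smooth on $[0,1]$. For any $x$ and any scalars $p_i$,

$$A_{21}x+A_{22}\Big(Kx+\sum\chi_iv_ip_i\Big)=\sum\sigma_i\chi_iv_i\big((t-t_i)p_i-a_i^Tx\big).\tag{4}$$

Every solution of (1) satisfies $\frac d{dt}(a^Tx)=\mu w^Ty+h$, where

$$h=(\dot a^T+a^TA_{11})x+a^TA_{12}\Pi y+(a^TA_{12}v-\mu)w^Ty+a^Tb_1u.\tag{5}$$

This leads to the scalar model

$$\epsilon\dot p=\sigma(tp-\xi),\qquad\dot\xi=\mu p+h.\tag{6}$$

For a reduced trajectory, $\bar p=w^Ty$ and $\bar\xi=a^Tx=t\bar p$ solve (6) with $\epsilon=0$. Moreover, $\Pi y=-B^{-1}\Pi A_{21}x$ and $y=Kx+\sum\chi_iv_i\bar p_i$. Hence $h-a^Tb_1u$ is a smooth row vector times $x$, and $h$ is bounded.

Extend $h$ to a bounded function on $\mathbb R$. Solving $t\dot{\bar p}+(1-\mu)\bar p=h$ gives

$$\bar p=\bar p_h+\bar c_\pm|t|^{\mu-1}\quad(\pm t>0),\qquad \bar p_h(t)=\begin{cases}\int_0^1r^{-\mu}h(rt)\,dr,&\mu<1,\\ -\int_1^\infty r^{-\mu}h(rt)\,dr,&\mu>1.\end{cases}\tag{7}$$

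Note that $|\bar p_h|\le\|h\|_\infty/|1-\mu|$. If $\mu\le1/2$, square integrability forces $\bar c_\pm=0$. At a destabilising point with $\mu<1$, admissibility does the same. We call $\bar p$ admissible if it obeys these two restrictions.

**3.2. Correction of approximate trajectories.** The first lemma uses the control to prescribe $a_i^Tx$ near each turning point.

LEMMA 4. *Let $f\in L^1([0,1];\mathbb R^m)$ and $\zeta_i\in W^{1,1}(T_i)$. There are $X$ and $W$ such that*

$$\dot X=(A_{11}+A_{12}K)X+b_1W+f,\qquad X(0)=0,\qquad a_i^TX=\zeta_i\ \text{ on }\operatorname{supp}\chi_i,$$

$$\|X\|_\infty+\|W\|_\infty\le C\Big(\|f\|_1+\sum\big(\|\zeta_i\|_\infty+\|\dot\zeta_i-a_i^Tf\|_{L^\infty(T_i)}\big)\Big).$$

*Proof.* Put $W=0$ outside the intervals $T_i$. On $T=[-\ell,\ell]$, let $\psi$ be a fixed smooth function with $\psi(-\ell)=1$ and $\psi=0$ on $[-\ell/2,\ell]$. Let $\zeta_0=(a^TX-\zeta)(-\ell)$ and use the feedback

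$$W=\frac{b_1^Ta}{|b_1^Ta|^2}\Big(\dot\zeta-a^Tf+\zeta_0\dot\psi-\dot a^TX-a^T(A_{11}+A_{12}K)X\Big).$$

Then $a^TX=\zeta+\zeta_0\psi$ on $T$. Gronwall's lemma, applied on successive intervals, gives the bound. □

We shall use the following standard fact [5, Lecture 6]. If a smooth matrix $B(t)$ has no eigenvalue on the imaginary axis for $t$ in a compact interval $T$, then for small $\epsilon$ the equation $\epsilon\dot q=Bq$ has an exponential dichotomy with constant $C$ and exponent $\kappa/\epsilon$. Consequently, $\epsilon\dot q=Bq+f$ has a solution with $\|q\|_\infty\le C\|f\|_\infty$, which may be taken to vanish at the left endpoint if $B$ is stable. Furthermore, every solution satisfies

$$|q(t)|\le C\|f\|_\infty+C\|q\|_\infty e^{-\kappa\operatorname{dist}(t,\partial T)/\epsilon}.\tag{8}$$

Let $\mathcal R(z,u)=\epsilon\dot y-A_{21}x-A_{22}y-\epsilon b_2u$ be the residual of the fast equation.

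LEMMA 5. *For every $f\in L^\infty([0,1];\mathbb R^n)$, the differential equation in (1) has a solution with*

$$z(0)=0,\qquad\mathcal R(z,u)=f,\qquad\|z\|_\infty+\|u\|_\infty\le C\|f\|_\infty/\delta.$$

*Proof.* Let $\|f\|_\infty=1$. Take uniformly bounded solutions of $\epsilon\dot q_0=A_{22}q_0+f$ on $T_0$, with $q_0(0)=0$, and of $\epsilon\dot q_i=B_iq_i+f$ on $T_i$. Then $q=\chi_0q_0+\sum\chi_i\Pi_iq_i$ satisfies

$$\epsilon\dot q-A_{22}q=f-\sum\chi_iv_iw_i^Tf+O(\epsilon).$$

Near each turning point we solve $\epsilon\dot p=\sigma(tp-\zeta)+w^Tf$ with a constant $\zeta$. If $\sigma=-1$, take $\zeta=0$ and $p(0)=0$. If $\sigma=1$, let $\zeta$ be the mean of $w^Tf$ over $T$ with weight $e^{-t^2/2\epsilon}$, so that there is a solution with $p(-\ell)=p(\ell)=0$. Integrate away from $0$ in the first case and towards $0$ in the second. The integrating factor is then at most $e^{-(t-r)^2/2\epsilon}$, and so $|p|\le C/\delta$.

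Apply Lemma 4 to the forcing $A_{12}(q+\sum\chi_iv_ip_i)$ and the constants $\zeta_i$. Set $x=X$, $u=W$ and $y=Kx+q+\sum\chi_iv_ip_i$. The slow equation holds, $z(0)=0$, and $x,\dot x,y,u$ are $O(1/\delta)$. By (4), $\mathcal R(z,u)=f+O(\delta)$. Repeating the construction on the remainder gives a geometrically convergent series. □

**3.3. The scalar model.** Put $s=t/\delta$, $N=\ell/\delta$ and $\langle s\rangle=1+|s|$. We use capitals for rescaled functions, so that $P(s)=p(\delta s)$. Then (6) becomes

$$-\sigma P''+sP'+(1-\mu)P=h,\qquad\xi=\delta(sP-\sigma P').\tag{9}$$

Removing a factor $e^{\sigma s^2/4}$ turns the homogeneous equation into Weber's equation. By [14, §§12.2, 12.9], it has solutions

$$Y=s^{\mu-1}(1+O(s^{-2})),\qquad F=s^{-\mu}e^{\sigma s^2/2}(1+O(s^{-2}))\qquad(s\to+\infty)$$

with $YF'-Y'F=\sigma e^{\sigma s^2/2}$. For $\nu>0$, let $\Phi_\nu(s)=\Gamma(\nu)^{-1}\int_0^\infty r^{\nu-1}e^{-sr-r^2/2}dr$. Substitution shows that $Y=\Phi_{1-\mu}$ if $\sigma=1$ and $\mu<1$, and that $F=e^{-s^2/2}\Phi_\mu$ if $\sigma=-1$ and $\mu>0$. Hence

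$$Y(0)Y'(0)\ne0\ \text{ if }\sigma=1,\ \mu<1;\qquad F(0)F'(0)\ne0\ \text{ if }\sigma=-1,\ \mu>0.\tag{10}$$

Suppose that $\|h\|_\infty=O(1)$. A particular solution of (9) for $s\ge0$ is

$$P_h=Y(s)\Big(k_0+\int_1^sFe^{-\sigma r^2/2}h\,dr\Big)-F(s)\int_{s_0}^sYe^{-\sigma r^2/2}h\,dr,\tag{11}$$

where $s_0=\infty$ if $\sigma=1$ and $s_0=1$ otherwise. The last term is $O(s^{-2})$. We also have

$$Fe^{-\sigma r^2/2}=r^{-\mu}+O(r^{-\mu-2}),\qquad(s^{1-\mu}\bar P_h)'=s^{-\mu}h.$$

Integrate the error term from $\infty$ if $\mu>-1$ and from $1$ otherwise. This determines a constant $k_0=O(1)$ for which the bracket in (11) equals $s^{1-\mu}\bar P_h+O(s^{-\mu-1/2})$. Thus

$$|P_h-\bar P_h|\le C\langle s\rangle^{-3/2},\qquad|P_h'(0)|\le C.$$

Define $P_h$ for $s<0$ in the same way, by reflection. The solutions of (9) are then

$$P=P_h+c_\pm Y(|s|)+d_\pm F(|s|)\qquad(\pm s>0),\tag{12}$$

subject to continuity of $P$ and $P'$ at $0$. These two conditions read

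$$\begin{aligned}(c_+-c_-)Y(0)+(d_+-d_-)F(0)&=k_1,\\(c_++c_-)Y'(0)+(d_++d_-)F'(0)&=k_2,\end{aligned}\tag{13}$$

where $k_1,k_2=O(1)$ are determined by $P_h$.

To compare (12) with (7), put $\Delta p=p-\bar p$ and $\Delta\xi=\xi-t\bar p$. With norms taken over $T$, define

$$E=|\xi(0)|+\|\Delta p\|_1+\|t\Delta p\|_\infty,\qquad S=\|\bar p\,\Delta p\|_1,\qquad D=\|\Delta p\|_2.$$

Here $|\xi(0)|=\delta|P'(0)|$, and integration of (6) gives $\|\Delta\xi\|_\infty\le CE$. We record two estimates for $|s|\le N$. If $\mu<1$ and $\bar c_\pm=0$, then

$$|\Delta P-d_\pm F(|s|)|\le C\langle s\rangle^{-3/2}+C|c_\pm|\langle s\rangle^{\mu-1},\qquad|\bar P|\le C.\tag{14}$$

If $\mu>1/2$ and $c_\pm=\bar c_\pm\delta^{\mu-1}$ with $\bar c_\pm=O(1)$, then

$$|\Delta P-d_\pm F(|s|)|\le CM\omega(s),\qquad|\bar P|\le CM(1+\omega(s)).\tag{15}$$

In (15), $M=1+\delta^{\mu-1}$ and $\omega=\langle s\rangle^{-3/2}+|s|^{\mu-1}\mathbf 1_{|s|<1}\in L^1\cap L^2$. For $\mu>1$ we have used $|c_\pm||s|^{\mu-1}\le C$. Finally, let $\Lambda=\int_0^N\langle s\rangle^{\mu-1}ds$.

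LEMMA 6. *Fix a bounded $h$ and an admissible $\bar p$. Unless $\sigma=1$ and $\mu>1$, equation (6) has a solution on $T$ with*

$$E+S+D^2+\delta\|p\|_\infty\le C\tau_i.\tag{16}$$

*If $\sigma=1$ and $\mu>1$, then for any $h_0\in\mathbb R$ and $\eta>0$ there is an $L$ such that the same conclusion holds after the forcing in (6) is replaced, for $|t|\le L\delta$, by a suitable function within $\eta$ of $h_0$.*

*Proof.* If $\sigma=1$ and $\mu<1$, use (10) to solve (13) with $d_\pm=0$ and $c_\pm=O(1)$. If $\sigma=-1$ and $\mu\le0$, take a solution of (13) of size $O(1)$, which exists because the Wronskian is nonzero. In both cases (14) bounds the left side of (16) by $C\delta\Lambda\le C\tau_i$.

If $\sigma=-1$ and $\mu>0$, put $c_\pm=\bar c_\pm\delta^{\mu-1}$ and use (10) to solve for $d_\pm$. When $\mu\le1/2$, we have $c_\pm=0$ and $d_\pm=O(1)$, so the left side of (16) is $O(\delta)$. When $\mu>1/2$, we have $d_\pm=O(M)$, and (15) gives

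$$E+\delta\|p\|_\infty\le C\delta M,\qquad S+D^2\le C\delta M^2\le C\tau_i.\tag{17}$$

Now let $\sigma=1$ and $\mu>1$. Subtracting the constant solution $h_0/(1-\mu)$, we may assume that $h_0=0$. Replace $h$ by zero for $|s|\le L$, where $L\ge1$. By (7), this changes $\bar P$ by a bounded function supported in $|s|\le L$.

Take $c_\pm=\bar c_\pm\delta^{\mu-1}$ and $d_\pm=0$ in (12), without imposing (13). The bracket in (11) is now $-\int_s^\infty Fe^{-r^2/2}h\,dr$. Therefore $P$ and $P'$ are $O(L^{1-\mu}+\delta^{\mu-1})$ for $0<|s|\le1$.

Multiply $P$ by a smooth function that vanishes near $0$ and equals $1$ for $|s|\ge1$. The product solves (9) after a further change of $h$, of size $O(L^{1-\mu}+\delta^{\mu-1})$, on $|s|\le1$. For large fixed $L$ and small $\epsilon$, this change is less than $\eta$. Since $|\Delta P|\le C\langle s\rangle^{-3/2}$, (16) follows. □

LEMMA 7. *Suppose that $(p,\xi)$ solves (6) for $|t|\le2\ell$, and that $\|h\|_\infty+\|p\|_2=O(1)$ on that interval. Then there is an admissible $\bar p$, for the same $h$, such that $\|\bar p\|_2=O(1)$ and*

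$$E+S\le C(\tau_i+\sqrt{\tau_i}\,D).$$

*Proof.* In the norm of $L^2(0,N)$ we have, uniformly for $N\ge1$,

$$|c|\,\|Y\|+|d|\,\|F\|\le C\|cY+dF\|.\tag{18}$$

Indeed, the cosine of the angle between $Y$ and $F$ is continuous in $N$ and has modulus less than $1$. If $\sigma=1$, the asymptotic formulas show that it is $O(1/N)$. If $\sigma=-1$, it tends either to $0$ or to the cosine between two independent elements of $L^2(0,\infty)$.

Since $P_h$ is bounded, (18) on $(0,2N)$ gives $|c_\pm|\|Y\|+|d_\pm|\|F\|\le C\delta^{-1/2}$. If $\mu>1/2$, it follows that $c_\pm=O(\delta^{\mu-1})$.

Let $\sigma=1$. The growth of $F$ shows that $d_\pm$ and $d_\pm F$ are exponentially small on $[0,N]$. If $\mu<1$, then (10) and (13) give $c_\pm=O(1)$. We take $\bar p=\bar p_h$, and (14) gives $E+S\le C\delta\Lambda\le C\tau_i$. If $\mu>1$, we take $\bar c_\pm=c_\pm\delta^{1-\mu}$, and (15) gives $E+S\le C\delta$.

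Let $\sigma=-1$ and $\mu>1/2$. Take $\bar c_\pm=c_\pm\delta^{1-\mu}$. From (15), $|d_\pm|\le C(M+\delta^{-1/2}D)$. Hence $E+S\le C(\delta M^2+\sqrt\delta MD)$, as required.

Let $\sigma=-1$ and $\mu\le1/2$. Take $\bar p=\bar p_h$. Applying (18) on $(0,N)$ to $\Delta P-(P_h-\bar P_h)$ gives $|c_\pm|\|Y\|+|d_\pm|\le C(1+\delta^{-1/2}D)$. By (14),

$$E+S\le C\big(1+\Lambda/\|Y\|\big)(\delta+\sqrt\delta D).$$

For $\mu<0$, $\mu=0$, $0<\mu<1/2$ and $\mu=1/2$, the quantity $\delta(1+\Lambda/\|Y\|)^2$ has order $\delta$, $\delta\log^2\delta$, $\delta^{1-2\mu}$ and $1/|\log\delta|$, respectively. In each case this is the order of $\tau_i$. □

## 4. Proofs of main theorems.

**4.1. Proof of Theorem 1 parts (i) and (ii).** By (7), a reduced trajectory can be unbounded only near a turning point with index in $(1/2,1)$. This proves (ii).

Along a minimising sequence, $x$ is bounded in $W^{1,2}$ and $y$ is bounded in $L^2$. The functions $h$ and the constants $\bar c_\pm$ are therefore bounded. By (7), $y$ is uniformly bounded near each turning point at which boundedness is required. A weak limit thus belongs to the same class and is a minimiser. Uniqueness follows from strict convexity.

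For $z\in L^2$, $u\in U$ and $x_1\in\mathbb R^m$, with $\rho=I^0\dot\gamma+A^T\gamma$, consider

$$\int_0^1\Big(\tfrac12z^TQz+\tfrac12u^TRu-\rho^Tz-\gamma_1^Tb_1u\Big)dt+\tfrac12x_1^T\pi_{11}x_1+\gamma_1(1)^Tx_1-\gamma_1(0)^Tx_0.$$

Its infimum over $(z,u,x_1)$ is $J_0^{\mathbf D}(\gamma)$. Its supremum over $\gamma$ is $J_0(z,u)$ if $(z,u)$ is a reduced trajectory with $x(1)=x_1$, and $+\infty$ otherwise. The expression is continuous, convex in $(z,u,x_1)$, affine in $\gamma$, and coercive in $(z,u,x_1)$ when $\gamma=0$. Under these conditions the infimum and supremum may be interchanged [8, Chap. VI, Proposition 2.3]. Hence $\bar V^{\mathbf D}=\bar V_2$. □

**4.2. Proof of Theorem 2.** We treat the two inequalities separately.

**4.2.1. The upper bound.** Fix an admissible reduced trajectory $(\bar z,\bar u)$ with $\bar u\in U$, and apply Lemma 6 at each turning point.

At a destabilising point with $\mu>1$, the lemma changes $h$ to some $\tilde h$, and we realise this change by a control. Let $u^c=(\alpha+\beta)/2$. By Section 3.1, the function $h^c=h+a^Tb_1(u^c-\bar u)$ is continuous. Choose $h_0=h^c(0)$ and put

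$$\Delta u=u^c-\bar u+\frac{b_1^Ta}{|b_1^Ta|^2}(\tilde h-h^c)\qquad(|t|\le L\delta).$$

Elsewhere put $\Delta u=0$. Then $a^Tb_1\Delta u=\tilde h-h$ and $\|\Delta u\|_1=O(\delta)$, so $\|\Delta\xi\|_\infty\le C(E+\delta)$. If $\eta$ is small, $\bar u+\Delta u$ lies uniformly inside the box on the modified intervals.

Let $y_b=e^{A_{22}(0)t/\epsilon}(y_0-K(0)x_0)$ be the initial layer. Apply Lemma 4 with

$$f=A_{12}\Big(y_b+\sum\chi_iv_i\Delta p_i\Big)+b_1\Delta u,\qquad\zeta_i=\Delta\xi_i.$$

On $T$ we have

$$\dot\zeta-a^Tf=(\mu-\chi a^TA_{12}v)\Delta p-a^TA_{12}y_b=O(|t\Delta p|+\epsilon).\tag{19}$$

Thus $X$ and $W$ are $O(\delta+\sum E_i)$. The functions

$$x=\bar x+X,\qquad y=Kx+y_b+\sum\chi_iv_ip_i,\qquad u=\bar u+\Delta u+W$$

satisfy (1) and $y(0)=y_0$, and $a_i^Tx=\xi_i$ on $\operatorname{supp}\chi_i$. By (4) and (6),

$$\mathcal R(z,u)=\epsilon\frac{d(Kx)}{dt}+\epsilon\sum\frac{d(\chi_iv_i)}{dt}p_i+(A_{22}(0)-A_{22})y_b-\epsilon b_2u.$$

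Using (1) to bound $\dot x$, we see that this is $O(\epsilon+\epsilon\sum\|p_i\|_\infty)$. Remove it by Lemma 5. The result is a trajectory satisfying, uniformly in $t$,

$$\begin{gathered}x^\epsilon=\bar x+O(\mathcal E),\qquad y^\epsilon=\bar y+y_b+\sum\chi_iv_i\Delta p_i+O(\mathcal E),\\ u^\epsilon=\bar u+\Delta u+O(\mathcal E),\qquad\mathcal E=\delta+\sum(E_i+\delta\|p_i\|_\infty).\end{gathered}\tag{20}$$

Expanding the cost and using (16), we obtain

$$|J_\epsilon(z^\epsilon,u^\epsilon)-J_0(\bar z,\bar u)|\le C\Big(\mathcal E+\sum(S_i+D_i^2)\Big)\le C\tau.$$

Apply this construction first to the trajectory in assumption (c). It gives trajectories of bounded cost whose controls keep a distance $\kappa$ from the faces of the box. Suppose that another trajectory violates the box by at most $d$. Mixing in the first one with weight $d/(d+\kappa)$ restores feasibility. By convexity, every trajectory satisfies

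$$V(\epsilon)\le J_\epsilon(z,u)+C\operatorname{dist}_{L^\infty}(u,U).\tag{21}$$

Now apply the construction to the minimiser for $\bar V_*$. Then (21) gives $V(\epsilon)\le\bar V_*+C\tau$.

**4.2.2. The lower bound.** Let $(z,u)$ be optimal for $\mathbf P$. The upper bound gives $\|z\|_2\le C$. From (1) and (2), $\|x\|_\infty\le C$ and $\|\dot y\|_2\le C/\epsilon$. Since $|y|^2\le|y_0|^2+2\|y\|_2\|\dot y\|_2$, both $y$ and $\dot x$ are $O(1/\delta)$.

Define $q_0=y+A_{22}^{-1}A_{21}x$ on $T_0$, and $q_i=\Pi_iy+B_i^{-1}\Pi_iA_{21}x$ for $|t-t_i|\le3\ell$. These functions satisfy $\epsilon\dot q_0=A_{22}q_0+O(\delta)$ and $\epsilon\dot q_i=B_iq_i+O(\delta)$. By (8), $\Pi_iy=O(1)$ for $|t-t_i|\le2\ell$. With $g=\chi_0q_0+\sum\chi_iq_i$, the same estimate gives

$$y=Kx+\sum\chi_iv_iw_i^Ty+g,\qquad\|g\|_1+\sum\|g\|_{L^\infty(T_i)}\le C\delta.\tag{22}$$

Near a turning point, $\hat p=w^Ty$ satisfies

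$$\epsilon\dot{\hat p}=\sigma(t\hat p-a^Tx)+\epsilon\dot\phi,\qquad\phi(t)=\int_0^t(\dot w^T\Pi y+w^Tb_2u)\,dr.$$

In particular, $\epsilon\dot{\hat p}=\sigma t\hat p+O(1)$ and $\hat p=O(1/\delta)$ for $|t|\le3\ell$. Integrate from $\pm3\ell$ if $\sigma=1$ and from $0$ if $\sigma=-1$. The integrating factor is at most $e^{-|t||t-r|/2\epsilon}$, and so $t\hat p=O(1)$ for $|t|\le2\ell$.

The function (5) is therefore uniformly bounded on this interval, as is $\dot\phi$. It follows that $p=\hat p-\phi$ and $\xi=a^Tx-t\phi$ solve (6) with a uniformly bounded forcing. Let $\bar p$ be given by Lemma 7.

Apply Lemma 4 with $f=A_{12}(g+\sum\chi_iv_i\Delta p_i)$ and $\zeta_i=\Delta\xi_i$. By (22) and the calculation in (19), $X$ and $W$ are $O(\mathcal E')$, where

$$\mathcal E':=\delta+\sum(E_i+S_i)\le C\Big(\tau+\sqrt\tau\sum D_i\Big).\tag{23}$$

Since $D_i=O(1)$, this tends to zero. Set

$$\bar x=x-X,\qquad\bar u=u-W,\qquad\bar y=y-g-\sum\chi_iv_i\Delta p_i-KX.$$

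These functions satisfy (1). Moreover, $\bar y=K\bar x+\sum\chi_iv_i(\bar p_i+\phi_i)$, and $a^T\bar x=t(\bar p+\phi)$ on $\operatorname{supp}\chi$. By (4), they form an admissible reduced trajectory.

The convexity argument for (21), applied directly to assumption (c), gives $\bar V_*\le J_0(\bar z,\bar u)+C\mathcal E'$. Since $|\bar z|\le C(1+\sum\chi_i|\bar p_i|)$, we also have $\int|\bar z||z-\bar z|\,dt\le C\mathcal E'$. Expanding the cost about $(\bar z,\bar u)$ yields

$$V(\epsilon)\ge J_0(z,u)\ge\bar V_*+\kappa\|y-\bar y\|_2^2-C\mathcal E'.\tag{24}$$

Where $\chi_i=1$, we have $|\Delta p_i|\le C(|y-\bar y|+\mathcal E')$. On the rest of $T_i$, we have $|\Delta p_i|\le CE_i$. Hence $\sum D_i\le C(\|y-\bar y\|_2+\mathcal E')$. For small $\epsilon$, (23) now gives

$$\mathcal E'\le C(\tau+\sqrt\tau\,\|y-\bar y\|_2).$$

Substituting this in (24) and completing the square proves $V(\epsilon)\ge\bar V_*-C\tau$. □

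## 5. Examples.

We use convenient time intervals, which can be mapped affinely to $[0,1]$. Let $G$ be the centred Gaussian density of variance $\epsilon$. For a tempered distribution $\varphi$ we have the classical identity

$$G*(t\varphi)=t\,G*\varphi+\epsilon\frac d{dt}(G*\varphi).\tag{25}$$

Suppose also that $\varphi$ is locally integrable, has polynomial growth at infinity, and is bounded near the endpoints of a compact interval $T$. Then Fubini's theorem gives

$$\int_T(G*\varphi-\varphi)\,dt=O(\delta).\tag{26}$$

Remark 3. *Identity (25) explains the asymmetry in Theorem 2. If $\sigma=-1$, convolution with $G$ takes a reduced solution of (6), bounded or not, to an exact solution with forcing $G*h$. If $\sigma=1$, it takes a tempered exact solution to a smooth reduced one.*

**5.1. Example 1: a gap at a destabilising point.** On $[-1,1]$, consider

$$\dot x=\mu y+u,\qquad\epsilon\dot y=ty-x,\qquad|u|\le\beta,\qquad z(-1)=(x_0,0),\tag{27}$$

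with $Q=qI_2$ and $R=\pi_{11}=\pi_{22}=1$. The only turning point is destabilising and has index $\mu$. For $\mu<1$, assumption (c) holds with a constant control if $(1-\mu)|x_0|<\beta$.

Suppose in addition that $1/2<\mu<1$, $x_0\ne0$ and

$$\nu:=\sqrt{2q/(2\mu-1)}<1-\mu.$$

We claim that $\bar V_2<\bar V_*$, however large $\beta$ is. Otherwise, the minimiser for $\bar V_2$ is bounded. Let $y^*=\sup_{[-1,0)}|y|$, so that $y^*\ge|x_0|>0$.

For $t<0$, compare the minimiser with the reduced trajectory that uses $u=0$ after time $t$. Its fast state is $y(t)|r/t|^{\mu-1}$ for $t<r<0$ and zero for $r>0$. Optimality gives $\int_t^0u^2\le\nu^2|t|y(t)^2$, and hence $\int_t^0|u|\le\nu y^*|t|$.

Since $r^{-\mu}$ is decreasing, (7) now gives

$$|y(t)|\le\int_0^1r^{-\mu}|u(rt)|\,dr\le\frac{\nu}{1-\mu}\,y^*.$$

This contradicts the definition of $y^*$ and proves the claim.

The ratio of the two values can be arbitrarily large. Take $\mu=3/4$, $\beta=1$ and $x_0=2$. The zero control gives $\bar V_2\le24q/5$. For a bounded reduced trajectory, splitting the integral at $r=4^{-4}$ gives

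$$2\le\int_0^1r^{-3/4}|u(-r)|\,dr\le1+\sqrt{32}\,\|u\|_2.$$

Thus $\lim V(\epsilon)\ge1/64$ for every $q>0$.

Remark 4. *This gap is caused by the control constraint. Cutting off $y$ on $|t|\le r$ changes $u=t\dot y+(1-\mu)y$ by $O(|u|+|y|)$ on that interval. The change tends to zero in $L^2$ as $r\to0$, so without the box the reduced infima coincide.*

**5.2. Example 2: the rate at a destabilising point.** Let $0<\mu<1$ and $\beta=1$ in (27), and replace the terminal term $\frac12x(1)^2$ by $\frac12(x(1)-x_*)^2$. Up to an additive constant, this is a problem of the form $\mathbf P$ with a second slow state identically equal to $x_*$.

We choose $x_0$ and $x_*$ from a solution of

$$t\dot y+(1-\mu)y=u,\qquad t\dot\eta+\mu\eta=q(1+t^2)y,\qquad u=\max(-1,\min(1,\eta)).\tag{28}$$

For small $t>0$, take

$$y=\frac1{1-\mu},\qquad\eta=qt^{-\mu}+\frac q{1-\mu}\Big(\frac1\mu+\frac{t^2}{\mu+2}\Big).$$

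Continue this solution to all $t>0$ and extend it oddly. By (7), $|y|\le1/(1-\mu)$, so $\eta$ has polynomial growth. Since $t\eta$ is locally absolutely continuous, the equation for $\eta$ holds on $\mathbb R$ in the sense of distributions.

Fix $q$ so small that the displayed formula for $\eta$ is less than $1$ at $t=1$. Then $u$ is not constant on $(0,1)$, and $|y(\pm1)|<1/(1-\mu)$. Put $x=ty$, $x_0=x(-1)$ and $x_*=x(1)+\eta(1)$. Assumption (c) holds, and $(z,u)$ is a bounded reduced trajectory.

From (28), $\frac d{dt}(\eta x)=q|z|^2+\eta u$ and $\theta(\eta)=\eta u-u^2/2$. Therefore

$$J_0(z,u)=-\int_{-1}^1\Big(\frac q2|z|^2+\theta(\eta)\Big)dt-\eta(-1)x_0+x_*\eta(1)-\frac12\eta(1)^2.\tag{29}$$

The shifted terminal cost adds $x_*\gamma_1(1)$ to (3). Choose $\gamma_1=G*\eta$ and $\gamma_2=G*(\dot\eta-qx)$. By (25) and (28),

$$\rho=(\dot\gamma_1-\gamma_2,\ \epsilon\dot\gamma_2+t\gamma_2+\mu\gamma_1)=q\,G*z.$$

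At $t=\pm1$ we have $\gamma_1=\eta+O(\delta)$ and $\gamma_2=O(1)$. Weak duality, the inequality $|G*z|^2\le G*|z|^2$, (26) and (29) give

$$V(\epsilon)\ge J_0(z,u)+\int_{-1}^1\big(G*\theta(\eta)-\theta(G*\eta)\big)dt-C\delta.$$

The integrand is nonnegative by Jensen's inequality. Since $|\eta|-\frac12\le\theta(\eta)\le|\eta|$, it is also at least $G*|\eta|-|G*\eta|-\frac12$. Near zero, $\eta\sim q\operatorname{sgn}(t)|t|^{-\mu}$, so this expression is at least $\kappa\delta^{-\mu}$ for $|t|\le\delta$. Hence $V(\epsilon)\ge\bar V_*+\kappa\delta^{1-\mu}$, which proves Theorem 3(i).

**5.3. Example 3: a stabilising point.** Let $0<\mu<1$. On $[-3,1]$, consider

$$\dot x=\mu y+u,\qquad\epsilon\dot y=\lambda(t)y+x,\qquad t\le u\le2,\qquad z(-3)=0,$$

with $Q=I_2$ and $R=\pi_{11}=\pi_{22}=1$. Here $\lambda$ is smooth, equals $t+2$ on $[-3,-3/2]$, equals $-t$ on $[-1,1]$, and is positive in between. The point $-2$ is destabilising with index $-\mu$, and $0$ is stabilising with index $\mu$. Near $0$ we have $p=y$, $\xi=x$ and $h=u$.

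To verify (c), choose a continuous $u$ that vanishes on $[-3,-1]$ and satisfies $t<u<2$ and $\int_{-1}^0|t|^{-\mu}u\,dt=0$. Take $y=0$ on $[-3,-1]$ and $y=\bar p_u$ on $[-1,1]$.

Let $(\bar z,\bar u)$ be the minimiser for $\bar V_*$. On $[-1,1]$, write $\bar y=\bar p_{\bar u}+H$ with $H=\bar c_\pm|t|^{\mu-1}$. Put

$$Z_0=(t^\mu,t^{\mu-1})\mathbf 1_{t>0},\qquad\mathcal L=\int_0^1\bar z^TZ_0\,dt+\bar x(1).$$

Since $\bar u\ge t$, the function $\bar p_{\bar u}$ is positive for $t>0$. Thus $\bar c_+=0$ implies $\mathcal L>0$.

*The case $\mu>1/2$.* Any multiple of $Z_0$ can be added to $\bar z$ without changing the control, so optimality gives $\mathcal L=0$. Hence $\bar c_+\ne0$, the minimiser is unbounded, and $\bar V_*<\bar V_\infty$. After rescaling to $[0,1]$, the turning points of this example differ from that of Example 1. The direct sum of the two problems therefore satisfies (a)–(c) and has $\bar V_2<\bar V_*<\bar V_\infty$. This completes the proof of Theorem 1(iii).

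By (25), $G*H$ solves the homogeneous model, and its coefficients in (12) are $c_\pm=\bar c_\pm\delta^{\mu-1}$. The solution in Lemma 6 is thus $p=p^0+G*H$, where $p^0$ is the solution with $c_\pm=0$. By (14), $p^0$ is bounded and $\|p^0-\bar p_{\bar u}\|_1=O(\delta)$. By (17),

$$\|G*H-H\|_1+\delta\|G*H\|_\infty=O(\delta^\mu),\qquad\mathcal E=O(\delta^\mu).$$

The turning point at $-2$ contributes only $O(\delta)$. Consequently, (20), (21) and (26) give

$$V(\epsilon)\le\bar V_*-\frac12\int_T\big(G*H^2-(G*H)^2\big)dt+C\delta^\mu.$$

The integrand is a strictly positive variance. By scaling, it is at least $\kappa\delta^{2\mu-2}$ for $|t|\le\delta$. Since $2\mu-1<\mu$, we obtain $V(\epsilon)\le\bar V_*-\kappa\delta^{2\mu-1}$.

*The case $\mu\le1/2$.* Now $H=0$ and $\mathcal L>0$. By the proof of Lemma 6, the trajectory (20) has cost $\bar V_*+O(\delta)$, and $\mathcal E=O(\delta)$. It is uniformly bounded and converges to $\bar z$ away from the turning points.

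By (25), $G*Z_0$ solves the uncontrolled state equations on $[-1,1]$. It is exponentially small on $[-1,-1/2]$. Cut it off there, absorb the resulting error of the slow equation in the control, and remove the fast residual by Lemma 5. This gives a trajectory $(Z,W)$ with zero initial state and exponentially small control. Moreover, $Z\to Z_0$ in $L^1$, $Z(1)\to Z_0(1)$, and

$$\|Z\|_2^2\le C\int_0^1(t+\delta)^{2\mu-2}dt\le C/\tau.$$

Apply (21) to $(z^\epsilon,u^\epsilon)-\kappa\tau(Z,W)$. This gives

$$V(\epsilon)\le\bar V_*-\kappa\tau(\mathcal L+o(1))+C\kappa^2\tau+C\delta.$$

Since $\delta=o(\tau)$, a small fixed $\kappa$ completes the proof of Theorem 3(ii).

## 6. Conclusion.

Under assumptions (a)–(c), we have identified the limit of a box constrained SPOC problem with turning points and bounded the error. If no index lies in $(1/2,1)$, the primal and dual problems at $\epsilon=0$ both give the correct limit. Otherwise both can fail, when the primal is posed over bounded states, and the correct problem depends on the direction of each crossing. The error orders are sharp for indices in $(0,1)$, and we do not claim that they are sharp for other indices. The index $\mu=1$, which at a destabilising point is the first resonant value of Ackerberg and O'Malley [2], and crossings by a complex pair of eigenvalues are not covered.
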